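# A Short Convergence Proof for the Subgradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

Sreedharan's subgradient projection algorithm minimizes a strictly convex differentiable function plus a finite maximum of convex differentiable functions. The constraints are convex and differentiable, satisfy Slater's condition, and define a compact set. We give a short, self-contained proof that the algorithm converges. One strictly feasible point controls the tolerance, and one fixed trial step controls the line search.

## 1. Introduction

In [7] Sreedharan extended his subgradient projection algorithm [6] to nonlinear convex constraints, obtaining a non-differentiable counterpart of the methods of Rosen [5] and Polak [3]. The main result, [7, Theorem 6.10], says that under the hypotheses of Section 2 the algorithm finds the minimizer or converges to it. Its proof rests on twenty-nine lemmas, several of which draw on [6]. It shows that the step lengths of a non-convergent run would tend to zero, identifies the binding constraints along a subsequence, and treats separately the ways in which the line search can end.

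Here the same theorem is proved with four short lemmas. The saving comes from never passing to the limit in the steps actually taken. Suppose the objective values stay above the minimum. Comparison with a single strictly feasible point then keeps the tolerance away from zero. Consequently one fixed trial step is admissible along a subsequence and gives a value below the limit of the objective values. The line search does at least as well, which is a contradiction. No linear programming duality, subdifferential calculus, or identification of binding constraints is needed.

The ingredients have earlier sources. Halving a tolerance for nearly binding constraints goes back to Zoutendijk [10]; for minimax problems see Dem'yanov and Malozemov [1]. Deriving a contradiction from a locally uniform decrease is the pattern of Polak [2, 3]. Lemmas 5.2 and 5.3 below are uniform versions of estimates in [7, Lemmas 5.15–5.20], and strictly feasible test points also occur in [7, Lemma 6.2]. Our contribution is the shorter argument built from these ingredients. Sreedharan returned to the subject in [8, 9]. We have not been able to consult those two papers, and we claim no priority for the by-products noted in 6.2.

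## 2. Problem

Let $f, g_1,\dots,g_m, v_1,\dots,v_r$ be convex differentiable real functions on an open convex set $\Omega\subset\mathbb R^d$. Such functions are continuously differentiable [4, Corollary 25.5.1]. Put

$$f_j=f+v_j,\qquad F=\max_{1\le j\le r}f_j,\qquad X=\{x\in\Omega\mid g_i(x)\le0,\ i=1,\dots,m\}.$$

We assume that $X$ is compact, that $f$ is strictly convex on $X$, and that a point $a\in\Omega$ is given with

$$g_i(a)<0,\qquad i=1,\dots,m. \tag{SQ}$$

The problem is

$$F(x)\quad(\min),\qquad x\in X. \tag{P}$$

Since $F$ is continuous and strictly convex on $X$, it has a unique minimizer $\bar x$ there.

These are the hypotheses of [7]. In that paper $X$ is introduced as bounded and then used as compact (see its Lemmas 6.4 and 6.6). Closedness is automatic if $\Omega=\mathbb R^d$, and without it (P) may have no solution.

## 3. Notation

For $x\in X$ and $\varepsilon\ge0$ let

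$$I_\varepsilon(x)=\{i\mid g_i(x)\ge-\varepsilon\},\qquad J_\varepsilon(x)=\{j\mid f_j(x)\ge F(x)-\varepsilon\},$$

$$S_\varepsilon(x)=\operatorname{conv}\{\nabla f_j(x)\mid j\in J_\varepsilon(x)\}+\operatorname{cone}\{\nabla g_i(x)\mid i\in I_\varepsilon(x)\},$$

where $\operatorname{cone}\varnothing=\{0\}$. The set $S_\varepsilon(x)$, written $\nabla f(x)+K_\varepsilon(x)+C_\varepsilon(x)$ in [7], is a nonempty polyhedron and hence closed.

We use three elementary facts. First, the point $N[S]$ of least norm in a nonempty closed convex set $S$ satisfies

$$y\cdot N[S]\ge|N[S]|^2,\qquad y\in S. \tag{3.1}$$

Second, a convex differentiable function $h$ on $\Omega$ satisfies

$$\nabla h(x)\cdot(x-b)\ge h(x)-h(b),\qquad x,b\in\Omega. \tag{3.2}$$

Third, for $x\in X$ and $t\in\mathbb R^d$,

$$\nabla f_j(x)\cdot t>0\ \ \forall j\in J_0(x)\quad\Longrightarrow\quad F(x-\alpha t)<F(x)\ \text{ for all small }\alpha>0. \tag{3.3}$$

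Indeed, the $f_j$ with $j\in J_0(x)$ decrease, and the others remain below $F(x)$ by continuity.

Finally, let $D>0$ be the diameter of $X$, let $G(x)=|\nabla f(x)|+\max_j|\nabla v_j(x)|$, and let $L>0$ bound $G$ and all the $|\nabla g_i|$ on $X$.

## 4. Algorithm

We restate Algorithm 4.1 of [7], keeping its step numbers.

**4.1. ALGORITHM.**

*Step 1.* Seek a minimizer $c$ of $f$ on $\Omega$. If there is none, or if $c\notin X$, go to Step 3.

*Step 2.* If all the $\nabla v_j(c)$ vanish, stop and return $c$.

*Step 3.* Choose $x_0\in X$ and $\hat\varepsilon$ with $0<\hat\varepsilon<-\max_i g_i(a)$. Put $k=0$ and $\varepsilon=\hat\varepsilon$.

*Step 4.* If $y_0=N[S_0(x_k)]$ is zero, stop and return $x_k$.

*Step 5.* Put $y_\varepsilon=N[S_\varepsilon(x_k)]$.

*Step 6.* If $|y_\varepsilon|^2>\varepsilon$, put $\varepsilon_k=\varepsilon$, $s_k=y_\varepsilon$, and go to Step 8.

*Step 7.* Halve $\varepsilon$ and return to Step 5.

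*Step 8.* Write $I_k=I_{\varepsilon_k}(x_k)$. Among the vectors $u=\sum_{i\in I_k}\mu_i\nabla g_i(x_k)$ with all $\mu_i\ge0$ and

$$\nabla g_i(x_k)\cdot u\ge|\nabla g_i(x_k)|,\qquad i\in I_k,$$

let $u_k$ be one for which $\sum\mu_i$ is least ($u_k=0$ if $I_k$ is empty). Put $M_k=G(x_k)|u_k|$.

*Step 9.* Put $\lambda_k=|s_k|^2/(2M_k+1)$ and $t_k=s_k+\lambda_ku_k$.

*Step 10.* Call $\alpha\ge0$ *admissible* if $x_k-\alpha t_k\in X$ and $g_i(x_k-\alpha t_k)\le g_i(x_k)$ for all $i\in I_k$. Let $\bar\alpha_k$ be the largest admissible number.

*Step 11.* If possible, choose $\alpha_k\in[0,\bar\alpha_k]$ so that, at $p=x_k-\alpha_kt_k$, some $z_k\in\operatorname{conv}\{\nabla f_j(p)\mid j\in J_0(p)\}$ is orthogonal to $t_k$. Otherwise put $\alpha_k=\bar\alpha_k$.

*Step 12.* Put $x_{k+1}=x_k-\alpha_kt_k$, increase $k$ by 1, and return to Step 4.

**4.2.** The formula for $M_k$ in Step 8 of [7] has $\nabla g_j$ in place of $\nabla v_j$. This is a misprint, as (5.19.8) and (6.7.7) of that paper show. We write $J_k=J_{\varepsilon_k}(x_k)$ below.

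## 5. Feasibility of the Algorithm

**5.0.** The loop in Steps 5–7 is finite. For small $\varepsilon>0$ the index sets at $x_k$ coincide with those for $\varepsilon=0$, so $y_\varepsilon=y_0\ne0$ and the test in Step 6 is eventually passed.

A point returned by Step 2 lies in $X$ and minimizes every $f_j$, so it is $\bar x$. A point returned by Step 4 is $\bar x$ by the following lemma, applied with $\varepsilon=0$, $y=0$ and $b=\bar x$.

**5.1. LEMMA.** *Let $x,b\in X$ and $0\le\varepsilon\le-\max_i g_i(b)$. Then*

$$F(x)-F(b)\le\varepsilon+D|y|,\qquad y\in S_\varepsilon(x).$$

*Proof.* By (3.2),

$$\nabla f_j(x)\cdot(x-b)\ge F(x)-\varepsilon-F(b),\qquad j\in J_\varepsilon(x),$$

$$\nabla g_i(x)\cdot(x-b)\ge-\varepsilon-g_i(b)\ge0,\qquad i\in I_\varepsilon(x).$$

Hence $D|y|\ge y\cdot(x-b)\ge F(x)-\varepsilon-F(b)$. ∎

The next two lemmas concern the direction $t_k$. Put

$$\rho=\bigl(-\max_i g_i(a)-\hat\varepsilon\bigr)/D>0,\qquad U=L^2/\rho^2.$$

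**5.2. LEMMA.** *The linear program of Step 8 is solvable, and every solution gives $|u_k|\le U$. Moreover, $|\nabla g_i(x_k)|\ge\rho$ for $i\in I_k$.*

*Proof.* We may suppose $I_k$ nonempty. For $i\in I_k$, (3.2) gives

$$\nabla g_i(x_k)\cdot(x_k-a)\ge-\hat\varepsilon-g_i(a)\ge\rho D.$$

So every convex combination of these gradients has norm at least $\rho$. Let $w=\sum\theta_i\nabla g_i(x_k)$ be the shortest one. By (3.1), $\nabla g_i(x_k)\cdot w\ge\rho^2$ for $i\in I_k$. Thus $\mu_i=L\theta_i/\rho^2$ is feasible in Step 8, with sum $L/\rho^2$. The feasible $(\mu_i)$ with at most this sum form a compact set. Hence the minimum is attained, and $|u_k|\le L\cdot L/\rho^2$. ∎

**5.3. LEMMA.** *There are constants $T,\kappa>0$, independent of $k$, such that $|t_k|\le T$ and*

$$\nabla f_j(x_k)\cdot t_k\ge\kappa\varepsilon_k\quad(j\in J_k),\qquad \nabla g_i(x_k)\cdot t_k\ge\kappa\varepsilon_k\quad(i\in I_k). \tag{5.3.1}$$

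*Proof.* For such $j$ and $i$, the set $S_{\varepsilon_k}(x_k)$ contains $\nabla f_j(x_k)$ and $s_k+\nabla g_i(x_k)$. Therefore $|s_k|\le L$, and (3.1) gives $\nabla f_j(x_k)\cdot s_k\ge|s_k|^2$ and $\nabla g_i(x_k)\cdot s_k\ge0$. By Steps 8 and 9 and Lemma 5.2,

$$\nabla f_j(x_k)\cdot t_k\ge|s_k|^2-\lambda_kM_k=(M_k+1)\lambda_k\ge\lambda_k,$$

$$\nabla g_i(x_k)\cdot t_k\ge\lambda_k|\nabla g_i(x_k)|\ge\rho\lambda_k.$$

Since $\varepsilon_k<|s_k|^2\le L^2$ and $0\le M_k\le LU$, we have $\varepsilon_k/(2LU+1)\le\lambda_k\le L^2$. Take $\kappa=\min(1,\rho)/(2LU+1)$ and $T=L+L^2U$. ∎

It remains to check that Steps 10 and 11 perform an exact line search.

**5.4. LEMMA.** *The number $\bar\alpha_k$ exists, $x_{k+1}\in X$, and*

$$F(x_{k+1})\le F(x_k-\alpha t_k)\qquad\text{for every admissible }\alpha.$$

*In particular, $F(x_{k+1})\le F(x_k)$.*

*Proof.* By (5.3.1), $t_k\ne0$. Since $X$ is compact and convex and the $g_i$ are convex, the admissible numbers form a compact interval $[0,\bar\alpha_k]$. In particular, $x_{k+1}\in X$.

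If Step 11 finds $z_k$, then averaging (3.2) over the $f_j$ with $j\in J_0(x_{k+1})$ gives

$$F(x_{k+1})-F(x_k-\alpha t_k)\le(\alpha-\alpha_k)\,z_k\cdot t_k=0.$$

Otherwise, let $\beta$ minimize $F(x_k-\alpha t_k)$ on $[0,\bar\alpha_k]$, and put $p=x_k-\beta t_k$. No convex combination of the numbers $\nabla f_j(p)\cdot t_k$, $j\in J_0(p)$, is zero, so they are all negative or all positive. If they were negative, then $\beta>0$ by (5.3.1), and decreasing $\beta$ would lower $F$, by (3.3) applied to $-t_k$. So they are positive, and (3.3) forces $\beta=\bar\alpha_k=\alpha_k$. ∎

## 6. Convergence of the Algorithm

**6.1. THEOREM.** *Under the hypotheses of Section 2, Algorithm 4.1 is well defined. If it stops, it returns the minimizer $\bar x$ of* (P). *If it does not stop, then $x_k\to\bar x$.*

*Proof.* By Section 5, only the last assertion remains. The values $F(x_k)$ decrease to a limit $\ell\ge F(\bar x)$. Suppose that $\ell>F(\bar x)$.

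*The tolerance stays away from zero.* Let $b=\bar x+\theta(a-\bar x)$, with $\theta\in(0,1)$ so small that $F(b)<\ell$. By convexity, $g_i(b)<0$ for all $i$. Whenever Step 7 halves $\varepsilon$ we have $|y_\varepsilon|\le\sqrt\varepsilon$, so by Lemma 5.1 either

$$\varepsilon>-\max_i g_i(b)\qquad\text{or}\qquad \ell-F(b)\le\varepsilon+D\sqrt\varepsilon.$$

Neither inequality involves $k$, and both fail for small $\varepsilon$. Hence there is $\delta>0$ with $\varepsilon_k\ge\delta$ for all $k$.

*One fixed step goes below $\ell$.* Choose a subsequence along which $x_k\to x\in X$, $t_k\to t$, and the sets $I_k=I$ and $J_k=J$ are constant. Then $F(x)=\ell$. Passing to the limit in (5.3.1) and in the definitions of $I_k$ and $J_k$, we get

$$\nabla f_j(x)\cdot t\ge\kappa\delta\quad(j\in J),\qquad f_j(x)\le\ell-\delta\quad(j\notin J),$$

$$\nabla g_i(x)\cdot t\ge\kappa\delta\quad(i\in I),\qquad g_i(x)\le-\delta\quad(i\notin I).$$

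We can therefore fix a small $\alpha>0$ such that $x-\alpha t\in\Omega$ and

$$F(x-\alpha t)<\ell,\qquad g_i(x-\alpha t)<g_i(x)\quad(i\in I),\qquad g_i(x-\alpha t)<0\quad(i\notin I).$$

These conditions are open in $(x,t)$, so they also hold for $(x_k,t_k)$ with $k$ far out in the subsequence. As $g_i(x_k)\le0$, they show that $\alpha$ is admissible at iteration $k$. Lemma 5.4 now gives

$$\ell\le F(x_{k+1})\le F(x_k-\alpha t_k)<\ell,$$

a contradiction.

Thus $\ell=F(\bar x)$, and every cluster point of $(x_k)$ solves (P). Since $X$ is compact and the solution is unique, $x_k\to\bar x$. ∎

**6.2.** Strict convexity was used only for the uniqueness of $\bar x$. If $f$ is merely convex and the other hypotheses are kept, a finite run still returns a minimizer. In an infinite run, $F(x_k)\to\min_XF$ and all cluster points are minimizers. The proof is also unchanged if Steps 1 and 2 are omitted, or if $\varepsilon$ is reset to $\hat\varepsilon$ in Step 4 at any set of iterations, finite or infinite.

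## 7. Mixed Constraints

Theorem 6.1 allows affine constraints as long as (SQ) holds. Section 7 of [7] also proposes a variant, in which the affine constraints are removed from $I_k$ in Steps 8 and 10. We do not extend the theorem to that variant, because as printed it can stall.

For an example, write $x=(\xi,\eta)\in\Omega=\mathbb R^2$ and take

$$f=(\xi-1)^2+(\eta+1)^2,\qquad r=1,\qquad v_1=0,\qquad g_1=f-2,\qquad g_2=-\eta,$$

with $a=(1,1/5)$, $\hat\varepsilon=1/10$ and $x_0=(0,0)$. Then $s_0=(-2,0)$, and the variant gives $u_0=(-1,1)/\sqrt2$. The second coordinate of $t_0$ is positive, so every positive step along $-t_0$ violates $g_2\le0$. Hence $x_k=(0,0)$ for all $k$, although $\bar x=(1,0)$. Algorithm 4.1 itself solves this example, by Theorem 6.1.
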